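# The Identifiability Threshold of Mixtures of Thurstone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Thurstone model ranks alternatives by their mean utilities plus independent Gaussian noise, and its mixtures describe populations with several types of preference. Zhao, Villamil and Xia (2018) proved that mixtures of $k$ Thurstone models over $m$ alternatives are not identifiable when $m\le 2k-1$, and are identifiable outside a null set when $m\ge\max\{4k-2,6\}$. We determine when they are identifiable at every parameter. There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and all $k$, the model is identifiable if and only if $m\ge 2k$. In fact, any $m$ distinct Thurstone distributions over $m\ge m_0$ alternatives are linearly independent. We assume no separation, boundedness or genericity of the parameters. With no restriction on $m$, we show that $4k-2$ alternatives suffice for Gaussian, logistic, Laplace and Gumbel noise. The same thresholds apply to the length of incomplete rankings.

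## 1 Introduction

Learning from rankings is a basic task in psychometrics, discrete choice analysis, social choice and the alignment of language models. Random utility models (RUMs) are a standard tool for it. An agent draws a noisy utility for each alternative and reports the alternatives in decreasing order of utility. Gaussian noise gives the model of Thurstone (1927), and Gumbel noise gives the Plackett-Luce model (PL).

A population with $k$ types of agents is described by a mixture of $k$ RUMs. The types can be recovered from data only if the mixture is identifiable, and this depends on how many alternatives each agent ranks. Zhao, Villamil and Xia (2018) gave two results for Thurstone mixtures. The first is negative: $2k-1$ alternatives are too few. The second is generic: $\max\{4k-2,6\}$ alternatives suffice outside a set of parameters of measure zero.

A generic result does not certify any particular mixture. Natural populations, such as those whose types disagree about only a few alternatives, also form a set of measure zero. This leaves the following question. **How many alternatives must an agent rank for every mixture of $k$ Thurstone models to be identifiable?**

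| | noise | components | alternatives | conclusion |
|---|---|---|---|---|
| **This work** (Coro. 1) | Gaussian | any $k$ | $m\ge\max\{2k,m_0\}$ | identifiable |
| **This work** (Thm. 1) | totally positive | any $k$ | $m\ge 4k-2$ | identifiable |
| Zhao et al. (2018) | symmetric | any $k$ | $m\le 2k-1$ | not identifiable |
| Zhao et al. (2018) | general | any $k$ | $m\ge\max\{4k-2,6\}$ | generically identifiable |
| Zhao et al. (2016) | Gumbel | $k=2$ | $m\ge4$ | identifiable |

*Table 1: Identifiability of mixtures of RUMs from linear orders.*

The difficulty is that Thurstone probabilities are Gaussian orthant integrals, with none of the rational structure of PL. Disjoint pairs of alternatives give independent observations, but they cost two alternatives per component, and the sharp bound allows only one.

**Our Contributions.** We answer the question for all but finitely many pairs $(k,m)$.

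**The exact threshold.** Theorem 2 shows that any $m$ distinct Thurstone distributions over $m\ge m_0$ alternatives are linearly independent. Hence the known necessary condition $m\ge2k$ is also sufficient (Corollary 1). The constant $m_0$ does not depend on $k$. We do not compute it.

**A bound for all sizes.** Theorem 1 shows that $m\ge4k-2$ suffices for every $k$ and a broad class of noise distributions. Corollary 2 extends both results to agents who rank only subsets of the alternatives.

**Related Work and Discussions.** Table 1 lists the closest results. Zhao, Piech and Xia (2016) introduced the obstruction at $m\le2k-1$ for PL and proved it tight for $k=2$. Li et al. (2026) use this obstruction to guide the length of rankings in language model alignment. Zhang et al. (2022) prove generic identifiability of several two-component ranking mixtures by algebraic geometry. Cherapanamjeri et al. (2025) identify a single correlated Gaussian RUM from three-way choices. We know of no published result that identifies every mixture of $k\ge2$ Thurstone models.

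Two elementary ideas in our proofs are borrowed. Eliminating components with products of independent observations is classical for grouped samples (Teicher, 1963; Vandermeulen and Scott, 2019). Isolating a component with logarithmically many comparisons was used for Mallows mixtures by Mao and Wu (2022). The sharp bound also uses o-minimality and facts about random matrices, which we state where they are needed.

## 2 Preliminaries

Let $I$ be a set of $m\ge2$ alternatives. Let $\Theta_I=\mathbb R^I/\mathbb R\mathbf 1$ be the space of mean utilities modulo a common shift. For $B\subseteq I$, we write $\theta|_B\in\Theta_B$ for the restriction of $\theta$. Two parameters *agree on $B$* if their restrictions are equal. The standard basis vectors are $e_i$, and $\varphi,\Phi$ are the standard normal density and distribution function.

**Definition 1 (RUM).** Fix a density $f$ with distribution function $F$. For $\theta\in\Theta_I$, let $P_\theta$ be the distribution of the linear order obtained by sorting the utilities $\theta_i+Z_i$, where the $Z_i$ are independent with density $f$. The *Thurstone model* is the case $f=\varphi$.

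Under $P_\theta$, the order induced on $B$ has distribution $P_{\theta|_B}$. Orders induced on disjoint sets are independent.

**Definition 2 ($k$-RUM and identifiability).** A parameter of $k$-RUM is a probability measure $\alpha$ on $\Theta_I$ with at most $k$ atoms. It generates the distribution $\sum_\theta\alpha(\theta)P_\theta$. The model is *identifiable* if different measures generate different distributions.

**Example 1.** Suppose that a population has $m$ equal factions, and faction $i$ has parameter $te_i$ with $t$ large. By symmetry, $\frac1m\sum_iP_{te_i}$ is uniform, so it equals $P_0$. No amount of ranking data distinguishes this polarized population from an indifferent one.

**Assumption 1.** The density $f$ is positive and continuous. For $t_1<\dots<t_s$, the function $\sum_rc_rf(x-t_r)$ has no more sign changes than the sequence $c_1,\dots,c_s$.

This is the variation diminishing property of totally positive densities. It holds for Gaussian, logistic, Laplace and Gumbel noise (Karlin, 1968).

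## 3 Identifiability under Totally Positive Noise

**Theorem 1.** *Under Assumption 1, $k$-RUM is identifiable whenever $m\ge4k-2$.*

The proof, in Appendix A.2, removes components while spending at most two alternatives on each. The next example recalls the obstruction of Zhao et al. (2016, 2018).

**Example 2.** The probability $P_{te_1}(R)$ depends on the order $R$ only through the position of alternative 1. So for $t_1<\dots<t_{m+1}$ there is $c\ne0$ with $\sum_rc_rP_{t_re_1}=0$. The function $\sum_rc_rf(x-t_r)$ is then orthogonal to $1,F,\dots,F^{m-1}$, and therefore changes sign at least $m$ times. By Assumption 1, the $c_r$ alternate in sign. Their positive and negative parts have equal mass and at most $\lceil(m+1)/2\rceil$ atoms each. Thus $k$-RUM is not identifiable when $m\le2k-1$.

## 4 The Exact Threshold for Gaussian Noise

In this section $f=\varphi$.

**Theorem 2.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, the distributions $P_\theta$ of any $m$ distinct parameters in $\Theta_I$ are linearly independent.*

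Examples 1 and 2 each exhibit $m+1$ dependent distributions, so the theorem is sharp.

**Corollary 1.** *For $m\ge m_0$ and any $k$, the mixture of $k$ Thurstone models is identifiable if and only if $m\ge2k$.*

**Corollary 2.** *Suppose that we are given only the distributions of the orders induced on all $l$-element subsets of $I$, where $2\le l\le m$. If $l\ge m_0$, they determine every mixture of $k$ Thurstone models if and only if $l\ge2k$. For any noise satisfying Assumption 1, they determine every $k$-RUM if $l\ge4k-2$.*

To prove Theorem 2, we take a linear dependence and repeatedly remove more components than alternatives. Three lemmas show that this is always possible.

For a finite set $S\subset\Theta_I$, let $\operatorname{rk}_S(B)=\dim\operatorname{span}\{P_{\theta|_B}:\theta\in S\}$. Call $\theta$ *almost tied* if all its coordinates except at most one are equal. The first lemma says that large sets of small rank resemble Example 2.

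**Lemma 1.** *Let $b=443$. There is a constant $K$ with the following property. If $|I|=b$ and $\operatorname{rk}_S(B)\le|B|+1$ for all $B\subseteq I$, then at most $K$ points of $S$ are not almost tied.*

The second lemma handles configurations that resemble Example 1.

**Lemma 2.** *Let $I=\{1,2,3\}$, and let $s_i,c_i$ be nonzero reals with $\sum_ic_i(P_{\theta+s_ie_i}-P_\theta)=0$. Then the $c_i$ have a common sign, and so do the $s_i$.*

The third lemma handles the remaining case, in which exactly two alternatives vary.

**Lemma 3.** *Let $n$ be sufficiently large. Let $a_1,\dots,a_{n+2}$ be distinct reals, and likewise $a'_1,\dots,a'_{n+2}$. Then the distributions $P_{(a_r,a'_r,0,\dots,0)}$ over $n+2$ alternatives satisfy no linear dependence in which all coefficients are nonzero.*

The proofs are in Appendices A.3 to A.7.

## 5 Summary and Future Work

We showed that, once $m$ exceeds an absolute constant, mixtures of $k$ Thurstone models are identifiable exactly when $m\ge2k$. The cases left open are the finitely many pairs with $m<m_0$ and $2k\le m<4k-2$. Other open directions are the exact threshold for logistic and Laplace noise, and the optimal rate of estimation at the threshold.

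## A Proofs

### A.1 Useful Lemmas

Sections A.1 and A.2 use only Assumption 1.

A *relation* on $I$ is a nonzero signed measure $\mu$ on $\Theta_I$, with finite support $S$, such that $\sum_\theta\mu(\theta)P_\theta=0$. Its *size* is $N=|S|$. Its total mass is zero, so $N\ge2$. We call the elements of $S$ *points*.

A *test* on $B\subseteq I$ is a real function $h$ of the order induced on $B$. Put $\hat h(\theta)=\mathbb E_\theta h$. The *image* of $h$ is the pushforward of the measure $\hat h\mu$ to $\Theta_{I\setminus B}$. Since the orders on $B$ and $I\setminus B$ are independent, **every image is either zero or a relation on $I\setminus B$.** In particular, $\hat h$ cannot be nonzero at exactly one point.

The probability that $i$ precedes $j$ is strictly increasing in $\theta_i-\theta_j$. So for each real $v$ there is a test on $\{i,j\}$ such that $\hat h$ vanishes exactly when $\theta_i-\theta_j=v$. We say that it *kills* the value $v$.

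A set $T\subseteq I$ is *isolating* if some point agrees on $T$ with no other point. There is always such a set with $|T|\le1+\log_2N$. To build it, start with one alternative $o$. While several points remain, add an $i$ for which $\theta_i-\theta_o$ is nonconstant on them, and keep only the points with the least frequent value.

A nonempty set $\Sigma\subseteq I$ is *static* if all points agree on it. The *values* of $i\notin\Sigma$ are the values of $\theta_i-\theta_o$ on $S$, for a fixed $o\in\Sigma$.

**Lemma 4.** *Let $\Sigma$ be static, and let $i\notin\Sigma$ have $s\ge2$ values.*

*(a) If some value is taken at exactly one point, then $|\Sigma|\le s-2$.*

*(b) If $|\Sigma|\ge s$, there is a relation of size at most $N/s$ on $m-s$ alternatives.*

*Proof.* Normalize $\theta_o=0$, and let $t_1,\dots,t_s$ be the values. Let $H\subseteq\Sigma$ have $s-1$ elements. We claim that every function of $\theta_i$ on $S$ equals $\hat h$ for a test on $H\cup\{i\}$.

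Otherwise some $c\neq0$ annihilates all these tests. Conditioning on the utility of $i$ shows that $g(x)=\sum_rc_rf(x-t_r)$ is orthogonal to every product $\prod_{j\in H'}(F(x-\theta_j)-\gamma_j)$ with $H'\subseteq H$. The function $g$ is nonzero, because translates of a density are linearly independent. It has at most $s-1$ sign changes. We can choose $H'$ and the $\gamma_j$ so that the product changes sign at the same places, which contradicts orthogonality.

For (a), if $|\Sigma|\ge s-1$, the claim gives an $\hat h$ supported at one point, which is impossible. For (b), choose $H\not\ni o$ and let $\hat h$ be the indicator of the least frequent value. The points with this value agree on $H\cup\{i,o\}$, so they remain distinct when $H\cup\{i\}$ is deleted. The image is the required relation. ∎

**Lemma 5.** *Every relation satisfies $m\le2N-3$.*

*Proof.* We use induction on $N$. Size $N=2$ is impossible, since a test on a suitable pair kills exactly one of the two points.

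Let $N\ge3$ and suppose $m\ge2N-2$. Choose $T$ isolating a point $\theta^*$, with $|T|\le1+\lfloor\log_2N\rfloor\le N-1$. Then $U=I\setminus T$ has at least $N-1$ elements.

If $U$ is not static, some test on a pair in $U$ kills a point but not $\theta^*$. Its image is nonzero, because $T$ isolates $\theta^*$. This is a relation of size at most $N-1$ on $m-2$ alternatives, contrary to the induction hypothesis.

If $U$ is static, some $i\in T$ has $s\ge2$ values. Lemma 4(a) excludes $s=N$, so $|U|\ge s$. Lemma 4(b) and the induction hypothesis give $m\le s+2N/s-3\le N-1$, a contradiction. ∎

### A.2 Proof of Theorem 1

If two different parameters of $k$-RUM generate the same distribution, their difference is a relation of size at most $2k$. Lemma 5 gives $m\le4k-3$. ∎

### A.3 Proof of Lemma 1

From here through Section A.6, $f=\varphi$. Algebraic independence is always over $\mathbb R$.

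**Lemma 6.** *Let $g_1,g_2$ be algebraically independent elements of a field containing $\mathbb R$. For every real subspace $W$ of finite dimension $d$ in that field, $\dim(W+g_1W+g_2W)\ge d+\sqrt d$.*

*Proof.* The $\mathbb R[g_1,g_2]$-module generated by $W$ is finitely generated and torsion free, so it embeds in a free module. Fix a monomial order there. The leading monomials of $W$ form a set $A$ of $d$ points in a disjoint union of copies of $\mathbb N^2$.

The leading monomials of the sum include $A$ and its two unit shifts. One shift adds a new point to each occupied row, and the other adds one to each occupied column. There are at least $\sqrt d$ occupied rows or at least $\sqrt d$ occupied columns. ∎

**Lemma 7.** *Let $Z$ be standard normal.*

*(a) For $t\ne t'$, the functions $\Phi(x-t)$ and $\Phi(x-t')$ are algebraically independent.*

*(b) For any $t,t'$, the functions $g_1(x)=\mathbb E\,\Phi(x+Z-t)$ and $g_2(x)=\mathbb E[\Phi(x+Z-t)\Phi(x+Z-t')]$ are algebraically independent.*

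*(c) Let $u_1,u_2,u_3$ be continuous, strictly monotone functions on an interval, with $u_1+u_2+u_3=0$. Then $\Phi(u_2)$ and $\Phi(u_3)$ are not both algebraic over $\mathbb R(\Phi(u_1))$.*

*Proof.* If a polynomial vanishes at two positive functions, two of its monomials have comparable size along a sequence $x\to-\infty$. So a nontrivial linear combination of the two logarithms is bounded along that sequence. The Gaussian tail estimate and Laplace's method give
$$\log\Phi(x-t)=-\tfrac12(x-t)^2-\log|x|+O(1),$$
$$\log g_1=-\tfrac14(x-t)^2-\log|x|+O(1),\qquad \log g_2=-\tfrac13\big(x-\tfrac{t+t'}2\big)^2-2\log|x|+O(1).$$
Comparing the coefficients of $x^2$ and $x$ proves (a). Comparing those of $x^2$ and $\log|x|$ proves (b).

For (c), suppose the contrary and use $u=u_1$ as the variable. On a subinterval, $\Phi(u_2)$ and $\Phi(u_3)$ are analytic branches of nonconstant algebraic functions of $\Phi(u)$.

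The entire function $\Phi$ has no critical points, and its only finite asymptotic values are $0$ and $1$. Hence branches of $\Phi^{-1}$ continue along every path in $\mathbb C\setminus\{0,1\}$ (Nevanlinna, 1970). Consider the $u\in\mathbb C$ at which a branch of either algebraic function is singular or equals $0$ or $1$. They form a discrete set with finitely many real elements. Avoiding this set, continue $u_2$ and $u_3$ along a path that ends in a real ray $u\to+\infty$. The identity $u_1+u_2+u_3=0$ persists.

On the ray, write $1-\Phi(u)=\tau^q$ with $\tau\downarrow0$. By Puiseux's theorem, we can choose the integer $q$ so that every $\Phi(u_r)$ is meromorphic in $\tau$ at $0$. Put $L=\log(1/\tau)$. We claim that each $z=u_r$ is either holomorphic in $\tau$ at $0$ or satisfies
$$z=s_r\sqrt L-\frac{\log L}{2s_r\sqrt L}+O(L^{-1/2}),\qquad s_r^2\in\mathbb R\setminus\{0\}.\tag{1}$$

The function $y=\Phi(z)$ has a limit in $\mathbb C\cup\{\infty\}$. If $z$ has a finite cluster point, the local inverse of $\Phi$ at that point shows that $z$ is holomorphic in $\tau$.

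Otherwise $z\to\infty$. Now $\Phi$ is bounded on the real axis and tends to infinity along the imaginary axis. So $z$ eventually avoids the real axis if $y\to\infty$, and avoids the imaginary axis otherwise. In both cases it stays in a half-plane. The standard asymptotics are $1-\Phi(z)\sim\varphi(z)/z$ for $\operatorname{Re}z\ge0$, and $-\Phi(z)\sim\varphi(z)/z$ for $\operatorname{Re}z\le0$. They give $\varphi(z)/z\sim c\tau^p$ for some $c\neq0$ and integer $p$. Taking continuous logarithms yields $z^2/2+\log z=pL+O(1)$. Hence $p\ne0$ and $z^2=2pL-\log L+O(1)$, which proves (1).

The function $u_1$ satisfies (1), so at least one other $u_r$ does too. If all three do, then $\sum_rs_r=\sum_r1/s_r=0$. This makes $s_1/s_2$ a primitive cube root of unity, although its square is real.

So we may assume that $u_2$ satisfies (1) and that $u_3$ is holomorphic. Then $s_2=-s_1$ and $u_3\to0$, so $u_3\sim c\tau^j$ with $c\ne0$ and $j\ge1$. Consequently
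$$1-\Phi(u_2)-\Phi(u_1)=\Phi(u+u_3)-\Phi(u)\sim u_3\varphi(u)\sim cs_1\tau^{j+q}\sqrt L.$$
The left side is meromorphic in $\tau$, so it cannot have this asymptotic form. ∎

*Proof of Lemma 1.* Each $P_{\theta|_B}(R)$ is a nondegenerate Gaussian orthant probability whose limits are linear in $\theta$. The derivative of such a probability in one limit is a univariate Gaussian density times an orthant probability of lower dimension. By induction, these functions are Pfaffian on all of Euclidean space. They are therefore definable in an o-minimal structure (Wilkie, 1999).

We use the following consequences of o-minimality (van den Dries, 1998).

- The finite members of a definable family of sets have bounded size.
- An infinite definable set contains a continuous injective definable arc.
- A definable function of one variable is piecewise constant or strictly monotone. In particular, one-sided germs of such functions form a field.

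For a choice of subspaces $(L_B)_{B\subseteq I}$ with $\dim L_B\le|B|+1$, let $Y$ be the set of $\theta$ that are not almost tied and satisfy $P_{\theta|_B}\in L_B$ for all $B$. These sets form a definable family, so it suffices to show that each is finite.

Suppose that $Y$ contains an arc. Shrink it so that each difference $\theta_i-\theta_j$ is constant or strictly monotone. Put $i$ and $j$ in the same *class* if their difference is constant. There are at least two classes.

Let $V_B$ be the space of germs, at one end of the arc, of the functions $\hat h$ for tests $h$ on $B$. Then $\dim V_B\le|B|+1$, and $V_BV_{B'}\subseteq V_{B\cup B'}$ for disjoint $B,B'$. Since $b>26\cdot17$, one of the following cases holds.

*Case 1: there are at least 27 classes.* Form nine disjoint triples from alternatives in different classes. Pairwise probabilities equal $\Phi((\theta_i-\theta_j)/\sqrt2)$. By Lemma 7(c), the space of each triple contains $1$ and two algebraically independent germs. Adding the triples one at a time, Lemma 6 gives dimensions at least $2,4,6,9,12,16,20,25,30$. The last exceeds $27+1$.

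*Case 2: some class has at least 18 members, and two alternatives $i,i'$ lie outside it.* Normalize the means in this class to be constant. Write $F_j(x)=\Phi(x-\theta_j)$ for its members $j=1,\dots,18$. The 17 functions
$$1,\ F_1,\ F_1F_2,\ \dots,\ F_1\cdots F_{16}\tag{2}$$
are linearly independent. So are their Gaussian convolutions, on any interval, because convolution with $\varphi$ is injective and produces analytic functions. Evaluated at $\theta_{i'}$, these convolutions belong to $V_{\{i',1,\dots,16\}}$.

By Lemma 7(b), $V_{\{i,17,18\}}$ contains two algebraically independent germs. Lemma 6 gives dimension at least 22 on these 20 alternatives, a contradiction.

*Case 3: one class contains all alternatives but one, say $i$.* The points of the arc are not almost tied, so we can number the members of the class so that $\theta_{17}\ne\theta_{18}$. By Lemmas 6 and 7(a), the products of the functions (2) with $1,F_{17},F_{18}$ span a space of dimension at least 22. Their Gaussian convolutions show that $\dim V_{\{i,1,\dots,18\}}\ge22$, again a contradiction. ∎

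### A.4 Proof of Lemma 2

Let $F_i(x)=\Phi(x-\theta_i)$ and $f_i=F_i'$. Define
$$\rho_i(x)=c_i\,\frac{F_i(x)-F_i(x-s_i)}{f_i(x)}=c_i\int_0^{s_i}e^{t(x-\theta_i)-t^2/2}\,dt.$$
Then $\rho_i$ has the sign of $c_is_i$, and $\rho_i'$ has the sign of $c_i$.

For an event $E$, let $q_i(x)$ be its probability under $P_\theta$ given that $i$ has utility $x$. Integration by parts gives $c_i(P_{\theta+s_ie_i}-P_\theta)(E)=\int\rho_if_iq_i'$. Applying the hypothesis to the event that $i$ precedes $j$ yields
$$\int(\rho_i-\rho_j)f_if_j=0.\tag{3}$$
For $\{i,j,l\}=\{1,2,3\}$, put $A_{ij}=\int(\rho_i-\rho_j)f_if_jF_l$. Applying the hypothesis to the events that a given alternative is first yields $A_{12}=A_{23}=A_{31}$.

If $c_i>0>c_j$, then $\rho_i-\rho_j$ and $F_l$ are both strictly increasing, so (3) implies $A_{ij}>0$. Likewise $c_i<0<c_j$ implies $A_{ij}<0$. If the $c_i$ had mixed signs, both situations would occur among the pairs $12,23,31$. So the $c_i$ have a common sign. By (3), the products $c_is_i$ also have a common sign. ∎

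### A.5 Proof of Lemma 3

We show that a dependence forces two equalities between cross-ratios, and that an estimate for a random matrix rules them out.

Let $\Delta$ denote the Vandermonde product, and let $\Phi[x,y]=(\Phi(x)-\Phi(y))/(x-y)$. For an $n\times n$ Hermitian matrix $X$ with eigenvalues $x_1\le\dots\le x_n$, put
$$w(X)=e^{-\operatorname{Tr}X^2/2}\prod_{i<l}\Phi[x_i,x_l].$$
For $a\in\mathbb R^n$, let $Q_a$ be the probability measure with density $\exp(\sum_ra_rX_{rr}-\Lambda(a))\,w(X)$, where $\Lambda(a)$ is the normalizing constant. Derivatives of $\Lambda$ are joint cumulants of the diagonal entries.

Call an index $p$ *central* if at least $n/10$ coordinates of $a$ are smaller than $a_p$ and at least $n/10$ are larger.

**Lemma 8.** *There is an absolute constant $C$ such that, under $Q_a$, every central index $p$ satisfies*
$$\|X_{pp}\|_3\le C\Big(\sqrt{\log n}+|a_p|\frac{\log n}n\Big).$$

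*Proof.* By continuity and symmetry, assume $a_1<\dots<a_n$. Let $\omega_i$ be the squared modulus of the $p$-th entry of the unit eigenvector for $x_i$. Then $\sum_i\omega_i=1$ and $X_{pp}=\sum_i\omega_ix_i$. Put $d_i=\min(i,n+1-i)$ and $M=\mathbb E|X_{pp}|$.

*Step 1: a weighted second moment.* Multiplying row $p$ and column $p$ by $e^{t/2}$ has Jacobian $e^{nt}$. At $t=0$, it moves $x_i$ with velocity $\omega_ix_i$. Differentiating the normalizing integral under this substitution, as the Gaussian decay permits, gives
$$\mathbb E\sum_i\omega_ix_i\Big(x_i+\sum_{l\ne i}\beta(x_i,x_l)\Big)=n+a_p\mathbb EX_{pp}.$$
Here, with $\xi=tx+(1-t)y$,
$$\beta(x,y)=-\partial_x\log\Phi[x,y]=\frac1{x-y}-\frac{\varphi(x)}{\Phi(x)-\Phi(y)}=\frac{\int_0^1t\xi\varphi(\xi)\,dt}{\int_0^1\varphi(\xi)\,dt}.$$

Let $x>0$.

- If $y\ge x$, then $\xi\ge x$ and $\varphi(\xi)$ is nondecreasing in $t$, so $\beta\ge x/2$.
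- If $-x\le y<x$, then $\Phi[x,y]\ge\varphi(x)$, so $\beta\ge0$.
- If $y<-x$, then $\beta\ge-\varphi(x)/(\Phi(x)-\Phi(-x))\ge-1/(2x)$.

The case $x<0$ is symmetric. So for each $i$, every term $x_i\beta(x_i,x_l)$ is at least $-1/2$, and at least $d_i-1$ of them are at least $x_i^2/2$. Hence
$$\mathbb E\sum_i\omega_id_ix_i^2\le3n+2|a_p|M.\tag{4}$$

*Step 2: small overlap with extreme eigenvectors.* Run Hermitian Brownian motion from $\operatorname{diag}(a)$ for unit time. Then $Q_a$ is the law of its endpoint, reweighted by a function of the final eigenvalues.

We use the eigenvector moment flow (Bourgade and Yau, 2017). Conditionally on the eigenvalue paths $x_i(t)$, the expectation of $\omega_i$ is the transition probability from $p$ to $i$ of a Markov chain on $\{1,\dots,n\}$. Its jump rates are a constant multiple of $(x_i(t)-x_l(t))^{-2}$.

These rates are symmetric, so the transition matrix is doubly stochastic. For $i<i'$, the rate into any state above $i'$ is larger from $i'$, and the rate into any state below $i$ is larger from $i$. So the chain is stochastically monotone (Keilson and Kester, 1977).

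It follows that the probability of moving from $p$ into $\{1,\dots,j\}$ is at most the average of this probability over the starting states $1,\dots,p$. That average is at most $j/p\le10j/n$. The same bound holds for the top $j$ states, and both bounds survive the reweighting. Thus $\mathbb E\sum_{i:d_i\le j}\omega_i\le20j/n$, and summation by parts gives
$$\mathbb E\sum_i\omega_i/d_i=O(\log n/n).\tag{5}$$

By the Cauchy-Schwarz inequality, (4) and (5) give $M^2\le O(\log n/n)(3n+2|a_p|M)$. Therefore $M=O(\sqrt{\log n}+|a_p|\log n/n)$.

*Step 3: the third moment.* Consider a unitarily invariant matrix with given spectrum $x$. The eigenvalues of its leading principal submatrices are uniform on the Gelfand-Tsetlin polytope, whose volume is proportional to $\Delta(x)$ (Baryshnikov, 2001). So under $Q_0$, the whole array of eigenvalues has density proportional to $\prod_i\varphi(x_i)\prod_{i<l}(\Phi(x_l)-\Phi(x_i))$ on a convex cone. This density is log-concave (Prékopa, 1973).

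The diagonal entries of $X$ are linear functions of the array. Hence $X_{pp}$ has a log-concave law under $Q_a$. Such a law satisfies $\|X_{pp}\|_3=O(M)$ (Borell, 1974). ∎

*Proof of Lemma 3.* Suppose there is a dependence with nonzero coefficients $c_r$, and put $N=n+2$. Let $G_i(x)=\mathbb E\,\Phi(x+Z)^i$. Consider the event that the first alternative precedes $i$ specified tied alternatives and the second precedes $j$ others. It gives
$$\sum_rc_rG_i(a_r)G_j(a'_r)=0\qquad(i+j\le n).\tag{6}$$

*Step 1: cross-ratio identities.* The Harish-Chandra-Itzykson-Zuber formula states that $\det[e^{y_rx_i}]$ is a constant multiple of
$$\Delta(y)\Delta(x)\int e^{\operatorname{Tr}(\operatorname{diag}(y)U\operatorname{diag}(x)U^*)}\,dU,$$
where $dU$ is Haar measure on the unitary group (Itzykson and Zuber, 1980). Combining it with Andréief's identity and Weyl's integration formula gives, for $y\in\mathbb R^n$,
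$$\det[G_{i-1}(y_r)]_{i,r\le n}=C_n\,\Delta(y)\,e^{-|y|^2/2+\Lambda(y)},\qquad C_n\ne0.\tag{7}$$

Fix a set $R$ of four indices, and let $z$ list the $n-2$ numbers $a_r$ with $r\notin R$. By (7), the functions in $\operatorname{span}(G_0,\dots,G_{n-1})$ that vanish on $z$ form a two-dimensional space. Divide a basis of it by $\prod_j(x-z_j)$ to obtain $g_0,g_1$. Then (7) gives
$$g_0(x)g_1(y)-g_1(x)g_0(y)=C_z\,(y-x)\,e^{-(x^2+y^2)/2+\Lambda(x,y,z)},\qquad C_z\ne0.\tag{8}$$
So $\tau_R=g_1/g_0$ is an injective immersion of $\mathbb R$ into the real projective line. Define $\tilde\tau_R$ in the same way from the $a'_r$.

By (6), the four vectors $(g_0(a_r),g_1(a_r))\otimes(1,G_1(a'_r))$ with $r\in R$ are linearly dependent. So the four pairs $(\tau_R(a_r),G_1(a'_r))$ satisfy a nontrivial bilinear equation. Both coordinates take four distinct values, so this equation defines a Möbius map. Write
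$$\chi(y)=\frac{(y_3-y_2)(y_4-y_1)}{(y_3-y_1)(y_4-y_2)}$$
for the cross-ratio. Applying the same argument with the two alternatives exchanged, we obtain for every ordering of $R$
$$\chi(\tau_R(a_R))=\chi(G_1(a'_R)),\qquad\chi(\tilde\tau_R(a'_R))=\chi(G_1(a_R)).\tag{9}$$

In particular, two pairs of indices interlace in the order of $a$ exactly when they do in the order of $a'$. So the two orders define the same cyclic arrangement of the indices, up to reversal.

*Step 2: comparing Schwarzian derivatives.* The Schwarzian derivative is $\mathcal Sg=g'''/g'-\frac32(g''/g')^2$. It equals $6\,\partial_x\partial_y\log\big|\frac{g(y)-g(x)}{y-x}\big|$ at $y=x$. Thus (8) and the formula $G_1(x)=\Phi(x/\sqrt2)$ give
$$\mathcal S\tau_R(x)=6\operatorname{Cov}_{Q_{(x,x,z)}}(X_{11},X_{22}),\qquad\mathcal SG_1(x)=-\frac12-\frac{x^2}8.$$

Let $a_{(1)}<\dots<a_{(N)}$ be the sorted values, and put $\kappa=\lceil\log^2n\rceil$. Let $R$ consist of the indices in positions $t,\dots,t+3$, and let $J=[a_{(t)},a_{(t+3)}]$. Call $R$ *good for $a$* if $N/8\le t\le7N/8$ and one of the following holds:

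1. $J$ is disjoint from $[-\log n,\log n]$.
2. $J$ meets $[-\log n,\log n]$, and the window $[a_{(t)},a_{(t+\kappa+1)}]$ has length at most $n^{-1/2}$.

Only $O(\kappa)$ windows contain one of $\pm\log n$. Only $O(\kappa\sqrt n\log n)$ windows inside $[-\log n,\log n]$ are longer than $n^{-1/2}$. So $(3/4-o(1))N$ quadruples are good for $a$.

We claim that $\mathcal S\tau_R>\mathcal SG_1$ on $J$ when $R$ is good and $n$ is large. Let $x\in J$. Indices 1 and 2 are central in $(x,x,z)$. In case 1, Lemma 8 bounds the absolute value of the covariance by $O(\log n+x^2\log^2n/n^2)=o(x^2)$, which suffices.

In case 2, move the $\kappa-2$ coordinates of $z$ that lie in the window linearly to $x$. Along this path, all $\kappa$ coordinates in the window remain central. Their diagonal entries have $L^3$ norm $O(\sqrt{\log n})$. The derivative of the covariance is a weighted sum of third cumulants, so the covariance changes by $O(\kappa n^{-1/2}\log^{3/2}n)=o(1)$.

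At the end of the path, these $\kappa$ diagonal entries are exchangeable. Their covariance is therefore at least $-\operatorname{Var}(X_{11})/(\kappa-1)=-o(1)$. All the estimates are uniform in $a$, and the claim follows.

*Step 3: the contradiction.* The common cyclic arrangement has $N$ consecutive quadruples. More than half are good for $a$, and more than half are good for $a'$. Choose $R$ good for both, and list it in its consecutive order. Then $a_R$ and $a'_R$ are both monotone.

By the chain rule for $\mathcal S$, the map $\tau_R\circ G_1^{-1}$ has positive Schwarzian on $G_1(J)$. We may choose the basis so that it has no pole there. A diffeomorphism with positive Schwarzian strictly decreases $\chi$ on monotone quadruples (de Melo and van Strien, 1993, Chapter IV). The same applies to $\tilde\tau_R$. With (9), we get
$$\chi(G_1(a'_R))=\chi(\tau_R(a_R))<\chi(G_1(a_R))=\chi(\tilde\tau_R(a'_R))<\chi(G_1(a'_R)),$$
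which is impossible. ∎

### A.6 Proof of Theorem 2

Call a relation *reducible* if a test on some set $B$ with $|B|\le b$ has a nonzero image of size less than $N-|B|$. We prove the following statement.

$(*)$ *There is a constant $m_1$ such that every relation with $m\ge m_1$ and $N\le m$ is reducible.*

This implies the theorem with $m_0=(b+1)m_1$. Indeed, start from a relation with $m\ge m_0$ and $N\le m$, and reduce it until fewer than $m_1$ alternatives remain. Each step deletes at most $b$ alternatives and increases $m-N$ by at least one. There are at least $m_1$ steps, so the last relation has $m-N\ge m_1>m$, which is absurd.

To prove $(*)$, let $\mu$ be an irreducible relation with $N\le m$ and $m$ large. By Lemma 5, $N>m/2$.

Call a pair $\{i,j\}$ *spread* if $\theta_i-\theta_j$ takes each value at no more than two points. Call it *thin* if $\theta_i-\theta_j$ takes one *usual value* at all but at most four points. For a thin pair, let $E_{ij}$ be the set of points with a different value.

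**Step 1: consequences of irreducibility.** Let $T$ be isolating, with $|T|\le3+\log_2N$. The following statements concern sets and pairs disjoint from $T$, with $|B|\le b$.

**(R1)** *$S$ has at least $N-|B|$ distinct restrictions to $I\setminus B$.*

The constant test has a nonzero image, because $T$ is isolating. By irreducibility, this image has size at least $N-|B|$.

**(R2)** *$\operatorname{rk}_S(B)\le|B|+1$.*

Let $N'$ be the number of restrictions in (R1). The pushforward of measures on $S$ has a kernel of dimension $N-N'$. So the images of tests on $B$ form a nonzero space of dimension $d\ge\operatorname{rk}_S(B)-(N-N')$. This space has a nonzero element of size at most $N'-d+1\le N-\operatorname{rk}_S(B)+1$. Irreducibility gives the claim.

**(R3)** *Every pair is spread or thin. If $\{i,j\}$ is thin, each point of $E_{ij}$ agrees off $\{i,j\}$ with another point of $E_{ij}$.*

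Suppose a value is taken at three or more points. The test that kills it has an image of size at most $N-3$, which must be zero. So every point with a different value cancels against another such point. By (R1), at most four points share their restriction with another point.

**(R4)** *If $\{i,j\}$ is spread, then every pair $\{i',j'\}$ disjoint from it is thin, with usual value $0$.*

Extend the four alternatives to a set $B$ of size $b$ disjoint from $T$. Each restriction to $B$ comes from at most two points. By (R2) and Lemma 1, all but $2K+2$ points are almost tied on $B$ and have $\theta_i\ne\theta_j$. These points have $\theta_{i'}=\theta_{j'}$. Now apply (R3).

**Step 2: no static set has $m-3-\log_2N$ or more elements.** Suppose otherwise, and enlarge the set to a maximal static set $\Sigma$. Then $N/2<|\Sigma|<m$, and each $i\notin\Sigma$ has $s\ge2$ values.

If $s\le|\Sigma|$, Lemmas 4(b) and 5 give $m\le s+2N/s-3\le N-1$, which is false. So $s>N/2$, and some value is taken exactly once. Lemma 4(a) now gives
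$$|\Sigma|+2\le s\le N\le m.\tag{10}$$
Thus at least two alternatives lie outside $\Sigma$. Moreover, every pair $\{i,o\}$ with $i\notin\Sigma$ and $o\in\Sigma$ is isolating and is not thin.

If three alternatives lie outside $\Sigma$, form three disjoint pairs of this kind. Taking one of them as $T$ contradicts (R3) and (R4).

So exactly two alternatives lie outside $\Sigma$. By (10), each has $s=N=m$ values. Form two disjoint pairs, take one as $T$, and apply (R4) to the other. It shows that the remaining members of $\Sigma$ have equal means. The two members used in the pairs were arbitrary, so all of $\Sigma$ is tied. This contradicts Lemma 3.

**Step 3: the structure outside an isolating set.** *Let $T$ be isolating, with $|T|\le1+\log_2N$, and suppose $S$ has at least $|T|+1$ restrictions to $T$. Put $U=I\setminus T$. Then all pairs in $U$ are thin. There are $\theta^0\in\Theta_I$ and nonzero reals $s_i$ such that*
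$$\theta^i:=\theta^0+s_ie_i\in S,\qquad E_{ij}=\{\theta^i,\theta^j\}\qquad(i\ne j\text{ in }U).$$
*The weights $\mu(\theta^i)$ have a common sign, and so do the $s_i$.*

If $U$ contains a spread pair, add one such pair to $T$ to form $T'$. Otherwise let $T'=T$. All pairs in $U'=I\setminus T'$ are thin by (R3) and (R4), and $U'$ is not static by Step 2. Let $v$ be the number of restrictions of $S$ to $T'$. Then $v\ge|T'|+1$. The inequality is strict if $T'\neq T$, because then $v\ge N/2$.

Normalize the points by setting one coordinate in $T$ to zero. Let $V\subseteq\mathbb R^{U'}$ be spanned by the differences of points that agree on $T'$. Then
$$\dim V\le N-v\le|U'|-1.\tag{11}$$
Let $A$ be the set of $i\in U'$ for which two points differ only in coordinate $i$. By (R1), each $i\in A$ has exactly one such pair of points, which we call $D_i$. Put $C=U'\setminus A$.

*(i) $C$ is not a static set with two or more elements.* Suppose it is. Since $U'$ is not static, there is $i\in A$. Take $j\in C$. Points that agree off $\{i,j\}$ also agree at $j$, so (R3) gives $E_{ij}=D_i$. Thus $i$ has three values relative to $C$, and one of them is taken once. This contradicts Lemma 4(a).

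*(ii) Equality holds in (11).* We have $e_i\in V$ for $i\in A$, so (11) implies $C\ne\emptyset$. Join $i,j\in C$ if $\theta_i-\theta_j$ is nonconstant on $S$. This graph is complete multipartite, and it is connected by (i). By (R3), each edge $\{i,j\}$ gives a vector of $V$ with support exactly $\{i,j\}$.

The vectors of a spanning tree, together with the $e_i$ for $i\in A$, are $|U'|-1$ independent vectors. So equality holds throughout (11). In particular $T'=T$ and $U'=U$.

No $e_j$ with $j\in C$ lies in $V$, since otherwise $V=\mathbb R^U$. Also, $\dim V=N-v$ implies that two different pairs of points, each agreeing on $T$, never have parallel differences. Hence, for $j\in C$ and $i\in U\setminus\{j\}$, at most one pair of points agrees off $\{i,j\}$. By (R3), $E_{ij}$ is empty or equals that pair. For $i\in A$, it equals $D_i$.

*(iii) $A$ is empty.* Suppose $i\in A$. If $|C|\ge2$, take an edge $\{j,j'\}$ in $C$. Then $E_{jj'}\subseteq E_{ij}\cup E_{ij'}=D_i$. This is impossible, because the two points of $E_{jj'}$ differ at $j$ and $j'$.

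If $C=\{j\}$, the sets $D_i=E_{ij}$ are pairwise disjoint. Indeed, suppose $\theta\in D_i\cap D_{i'}$ with $i\ne i'$. The other point of $D_{i'}$ has the same value of $\theta_i-\theta_j$, so it would be a third point of $E_{ij}$. Therefore $N\ge2(|U|-1)>m$, a contradiction.

*(iv) The points $\theta^i$.* Each nonempty $E_{ij}$ is now a pair of points whose difference has support exactly $\{i,j\}$. So the nonempty sets $E_{ij}$ are distinct. None is empty: if $E_{ij}$ were empty, choosing $l$ with $E_{il}\ne\emptyset$ would give $E_{il}=E_{jl}$.

For distinct $i,j,l$, the set $E_{jl}$ contains the symmetric difference of $E_{ij}$ and $E_{il}$. So $E_{ij}$ and $E_{il}$ share exactly one point, and it is not in $E_{jl}$. More than three distinct, pairwise intersecting two-element sets have a common element. Thus, for fixed $i$, the sets $E_{ij}$ have a common point $\theta^i$, and $E_{ij}=\{\theta^i,\theta^j\}$. Since $\theta^i-\theta^j$ has support $\{i,j\}$, these points have the form $\theta^0+s_ie_i$ with $s_i\ne0$.

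*(v) The signs.* Let $B\subseteq U$ be a triple. Every point other than the three $\theta^i$ with $i\in B$ agrees with $\theta^0$ on $B$. So a test on $B$ with $\hat h(\theta^0)=0$ has an image of size at most one, which must be zero. This says that
$$\sum_{i\in B}\mu(\theta^i)\big(P_{\theta^i|_B}-P_{\theta^0|_B}\big)=0.$$
Lemma 2 gives the claimed signs.

**Step 4: conclusion.** Let $T$ be a smallest isolating set, and let it isolate $\theta^*$. We check that $S$ has at least $|T|+1$ restrictions to $T$. If $|T|=2$ and there were only two, a test would kill every point except $\theta^*$. If $|T|\ge3$, minimality gives for each $i\in T$ a restriction $\theta^*|_T+t_ie_i$ with $t_i\ne0$, and these are distinct. So Step 3 applies to $T$.

Now take distinct $i,j\notin T$. Since $s_i$ and $s_j$ have the same sign, the pair $\{i,j\}$ has three restrictions and isolates $\theta^i$. So Step 3 also applies with $\{i,j\}$ in place of $T$.

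For $l$ outside both isolating sets, the two applications give the same point $\theta^l$, namely the common point of the sets $E_{ll'}$. Hence they give the same $\theta^0$ and the same sign for the weights. Together they produce $m$ distinct points $\theta^0+s_le_l$, one for each $l\in I$, whose weights have a common sign. As $N\le m$, these are all the points. But a relation has total mass zero. This contradiction proves $(*)$. ∎

### A.7 Proofs of Corollaries 1 and 2

Two different mixtures with the same distribution give a relation of size at most $2k$. Theorem 2 excludes this when $m\ge\max\{2k,m_0\}$. Example 2 gives the converse. This proves Corollary 1.

For Corollary 2, let $\mu\ne0$ be the difference of two mixing measures with the same $l$-way distributions. Its support has an isolating set of size at most $1+\log_2(2k)\le2k$. If $l\ge2k$, extend this set to a set $B$ of size $l$. The pushforward of $\mu$ to $\Theta_B$ is nonzero, so it is a relation of size at most $2k$ on $l$ alternatives. Theorem 2 excludes this for Gaussian noise when $l\ge m_0$. Lemma 5 excludes it under Assumption 1 when $l\ge4k-2$.

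If $l\le2k-1$, take the coefficients of Example 2 for $l$ alternatives, and place them on the parameters $t_re_1\in\Theta_I$. The two resulting mixtures agree on every $l$-element set that contains alternative 1. Both are uniform on every other $l$-element set. ∎
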